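# Rate-Free Bootstrap Calibration of Generalized Posteriors by Reweighting across Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized posterior calibration tunes a learning rate until the bootstrap coverage of a credible interval is nominal. Its theory covers root-$n$ problems, whereas several losses that motivated generalized posteriors have other, unknown, rates of convergence. We show that in a standard threshold problem no learning rate can work: every rule that gives shrinking quantile intervals has coverage tending to zero. We then give a calibration that needs no knowledge of the regime. It selects a learning rate at which the bootstrap importance weights are nearly constant, and extrapolates two credible intervals to the point toward which they contract. Under local scaling, moment and nondegeneracy conditions, this point is asymptotically normal, the ordinary multinomial bootstrap is consistent for it, and coverage is asymptotically exact. The same algorithm handles regular, cube-root, change-point, boundary and flat-risk problems, including unknown and unequal margin exponents. It loses nothing to first order in regular problems and never simulates a bootstrap posterior.

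## 1 Introduction

A generalized, or Gibbs, posterior updates a prior by $\exp\{-\omega\sum_i\ell(\theta;Y_i)\}$, where $\ell$ is a loss and $\omega$ is a learning rate (Bissiri et al., 2016). Generalized posterior calibration (GPC; Syring and Martin, 2019) chooses $\omega$ so that a credible interval has nominal bootstrap coverage. Sugasawa (2026) and Tanaka (2026a) make this affordable by reweighting one posterior sample across resamples and learning rates. Tanaka (2026a) proves first-order validity for twice differentiable losses and leaves non-smooth losses open. Tanaka (2026b) treats root-$n$ non-smooth examples by an infinitesimal jackknife.

In those settings calibration reproduces the sandwich interval. It is needed most where no sandwich formula exists. A leading case is the minimum clinically important difference (Syring and Martin, 2017), where the loss is discontinuous and the rate depends on an unknown margin exponent. The ordinary bootstrap is inconsistent for the empirical risk minimizer under cube-root asymptotics (Abrevaya and Huang, 2005), at change points (Seijo and Sen, 2011), at boundaries (Andrews, 2000), and for nonregular quantiles (Knight, 1998).

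We first show that a better learning rate cannot solve this problem. We then use the two reweightings of Tanaka (2026a) differently. Reweighting across resamples reveals whether sampling noise is small on the scale of the posterior. When it is, the posterior is nearly linear in the data, but it may be biased. Reweighting across learning rates removes the bias, because credible intervals contract toward the target whatever the local shape of the risk.

Our main result, Theorem 1, gives a normal limit, bootstrap consistency and asymptotically exact coverage. It requires no differentiability or entropy condition on the loss, no Hessian, no symmetry, and no limit law for the empirical process. It covers the Monte Carlo algorithm itself, including the choice of learning rate.

The closest earlier work is Jun et al. (2015). They showed that a small learning rate makes the posterior mean asymptotically normal, and faster than the minimizer, in the setting of Kim and Pollard (1990). We take the use of a small rate from them. Their analysis needs a locally quadratic risk, as does the reshaped bootstrap of Cattaneo et al. (2020). Subsampling and related methods (Bertail et al., 1999; Lee and Yang, 2020) need a limit law for the minimizer or the criterion. The HulC (Kuchibhotla et al., 2024) needs a known or estimated median bias. The sets of Takatsu and Kuchibhotla (2025) have uniform guarantees but are generally conservative. To our knowledge, no earlier construction gives a normal limit and a consistent full-sample bootstrap across these regimes with unknown exponents.

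Several other ingredients have precedents. Posterior covariances are the influence functions of Giordano and Broderick (2023), and our weight diagnostic is a centered form of the functional variance of Watanabe (2010). The extrapolation is related to the generalized jackknife (Schucany et al., 1971) and to crossing methods in finite-size scaling (Binder, 1981).

Section 2 gives the setup and the negative result. Section 3 describes the procedure, Section 4 states the theory, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2 Generalized Posterior Calibration

Let $Y_1,\ldots,Y_n$ be i.i.d. from $P$, and let $\Pi$ be a proper prior on $\Theta$. The loss is jointly measurable, finite, and bounded below in $\theta$ for each $y$. Write $R$ and $R_n$ for the population and empirical risks. Let $\theta^\dagger$ minimize $R$, and put $\Delta=R-R(\theta^\dagger)$. The target is $g^\dagger=g(\theta^\dagger)$ for a scalar function $g$.

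For a count vector $m$ with sum $n$, define
$$
\pi_{\omega,m}(d\theta)\propto\exp\Big\{-\omega\sum_{i=1}^n m_i\ell(\theta;Y_i)\Big\}\Pi(d\theta).
$$
The original-data posterior is $\pi_\omega=\pi_{\omega,\mathbf 1}$. A bootstrap posterior has $m=M\sim\operatorname{Multinomial}(n;1/n,\ldots,1/n)$.

Let $F_{\omega,m}$ be the distribution function of $g(\theta)$ under $\pi_{\omega,m}$. Fix $0<\beta_L<\beta_U<1$. Denote the corresponding lower quantiles by $q_L(\omega,m)$ and $q_U(\omega,m)$, and their difference by $W(\omega,m)$. GPC reports $C_\omega=[q_L(\omega,\mathbf 1),q_U(\omega,\mathbf 1)]$ at a data-driven rate.

In the **threshold problem**, $Y=(X,Z)$ with $Z\in\{-1,1\}$, $\Theta$ is a compact interval, $g(\theta)=\theta$, and
$$
\ell(\theta;Y)=\mathbb I\{Z\ne\operatorname{sign}(X-\theta)\}.
$$
The minimizer is unique and interior. Both $X$ and the prior have bounded densities that are positive and Hölder continuous at $\theta^\dagger$. For some $\gamma_\pm\ge0$ and $c_\pm,\varepsilon>0$,
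$$
\mathbb E(Z\mid X=\theta^\dagger\pm t)=\pm c_\pm t^{\gamma_\pm}\{1+O(t^\varepsilon)\},\qquad t\downarrow0 .
$$
The cube-root case is $\gamma_\pm=1$, and a change point is $\gamma_\pm=0$. Unequal exponents appear in Section 2.2 of Syring and Martin (2017).

**Proposition 1 (No learning rate calibrates).** *In the threshold problem with $\gamma_-\ne\gamma_+$, let $\widetilde\omega$ be any random learning rate, possibly depending on $P$. If the length of $C_{\widetilde\omega}$ tends to zero in probability, then $\mathbb P(\theta^\dagger\in C_{\widetilde\omega})\to0$.*

A general calibration must therefore do more than tune $\omega$ in $C_\omega$.

## 3 Proposed Procedure

### 3.1 The center

Suppose for motivation that $g(\theta)-g^\dagger$ had the same posterior law at $\omega$ and $2\omega$, up to scale. Then $C_{2\omega}$ would be the image of $C_\omega$ under a contraction with fixed point $g^\dagger$. We use this fixed point in place of the posterior median:
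$$
T(\omega,m)=\frac{q_L(2\omega,m)\,q_U(\omega,m)-q_L(\omega,m)\,q_U(2\omega,m)}{W(\omega,m)-W(2\omega,m)}. \tag{1}
$$
If the denominator is not positive, set $T(\omega,m)=q_L(2\omega,m)$. The formula uses neither the shape of the posterior nor its rate of contraction.

### 3.2 Reweighting

For $j=1,2$, the importance ratio from $\pi_\omega$ to $\pi_{j\omega,m}$ is proportional to
$$
\exp\Big\{-\omega\sum_i(jm_i-1)\ell(\theta;Y_i)\Big\}. \tag{2}
$$
Hence every quantile in (1), for every resample, can be estimated from one sample of $\pi_\omega$ by a weighted empirical quantile.

### 3.3 Learning rate search

For $j=1$, the posterior variance of the logarithm of (2), averaged over $m=M$, is
$$
t_n(\omega)^2=\omega^2\sum_{i=1}^n\operatorname{Var}_{\pi_\omega}\{\ell(\theta;Y_i)-R_n(\theta)\}. \tag{3}
$$
We raise $\omega$ until this dispersion reaches a slowly vanishing level. Fix constants $\tau_0>0$ and $c_{\rm sg}\ge0$, and put $\tau_n=\tau_0(\log n)^{-1/2}$.

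> **Algorithm 1.**
>
> 1. Draw $\zeta$ uniformly from $[1,2]$, independently of the data.
> 2. For $\omega=1/n,2/n,4/n,\ldots$, take $S$ independent draws from $\pi_\omega$ and estimate (3) by sample variances. Stop at the first $\widehat\omega$ with $t_n(\widehat\omega)^2+\widehat\omega\ge\zeta\tau_n^2$.
> 3. Reweight the last sample to compute $\widehat T=T(\widehat\omega,\mathbf 1)$, and $T(\widehat\omega,M)$ for $B$ independent multinomial vectors $M$.
> 4. Let $\widehat w$ be the larger of the empirical $(1-\alpha)$-quantile of $|T(\widehat\omega,M)-\widehat T|$ and the safeguard $c_{\rm sg}\tau_n^{5/4}W(\widehat\omega,\mathbf 1)$.
> 5. Report $\widehat C=[\widehat T-\widehat w,\widehat T+\widehat w]$.

The variable $\zeta$ prevents near-ties on the grid. The added term $\widehat\omega$ forces termination within $O(\log n)$ steps. The *exact version* of the algorithm uses exact posteriors and the exact bootstrap quantile.

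## 4 Theoretical Properties

### 4.1 Assumptions

For $\lambda>0$, define the population posterior and the centered loss by
$$
\bar\pi_\lambda(d\theta)=\frac{e^{-\lambda\Delta(\theta)}\Pi(d\theta)}{\mathcal Z(\lambda)},\qquad
e(\theta;y)=\ell(\theta;y)-\ell(\theta^\dagger;y)-\Delta(\theta).
$$
Here $\lambda$ plays the role of $n\omega$. Let $\bar F_\lambda$ be the distribution function of $g$ under $\bar\pi_\lambda$. The objects introduced below are unknown to the algorithm.

**Assumption 1 (Local scaling).** For $\lambda\ge1$, $\mathcal Z(\lambda/2)\le C\mathcal Z(\lambda)$. There are a distribution function $G$ and scales $h(\lambda)>0$, with $h(2\lambda)/h(\lambda)$ converging to a limit in $(0,1)$, such that
$$
\sup_y\big|\bar F_\lambda\{g^\dagger+h(\lambda)y\}-G(y)\big|=O(1/\log\lambda),\qquad\lambda\to\infty .
$$
Near its $\beta_L$- and $\beta_U$-quantiles $y_L$ and $y_U$, the law $G$ has a positive Lipschitz density.

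**Assumption 2 (Moments).** There is a nondecreasing $\psi\ge0$, with $\psi(1)>0$ and $\psi(u)/\sqrt u$ nonincreasing, such that
$$
\mathbb E|e(\theta;Y)|^k\le k!\,c_0^{k-2}\,\psi\{\Delta(\theta)\}^2\qquad(\theta\in\Theta,\ k\ge2).
$$
Moreover, $v(\lambda)=\mathbb E\operatorname{Var}_{\bar\pi_\lambda}e(\theta;Y)$ satisfies $v(\lambda)+1/\lambda\ge c\,\psi(1/\lambda)^2$ for some $c>0$ and all large $\lambda$.

The first inequality is a Bernstein condition. The second says that $\psi$ is not needlessly large, and it is automatic when $\psi(u)=C\sqrt u$.

To describe the influence function of (1), put
$$
\varphi(y)=\frac{y_U\,\mathbb I\{y\le y_L\}}{G'(y_L)}-\frac{y_L\,\mathbb I\{y\le y_U\}}{G'(y_U)},
$$
$$
K_\lambda(Y)=\operatorname{Cov}_{\bar\pi_\lambda}\Big[\varphi\Big\{\frac{g(\theta)-g^\dagger}{h(\lambda)}\Big\},\,e(\theta;Y)\Big],\qquad I_\lambda=2K_{2\lambda}-K_\lambda .
$$

**Assumption 3 (Nondegeneracy).** For some $c>0$ and all large $\lambda$, $\operatorname{Var}I_\lambda(Y)\ge c\,\psi(1/\lambda)^2$.

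This is the counterpart of a positive sandwich variance.

### 4.2 Linearization

Define
$$
s_n(\lambda)=\frac{\lambda\psi(1/\lambda)}{\sqrt n},\qquad \xi_m(\theta)=\omega\sum_im_ie(\theta;Y_i),\qquad\omega=\frac\lambda n .
$$
Let $\mathcal M_n$ be the set of count vectors with sum $n$, $\sum m_i^4\le20n$, and $\max m_i\le\log n/\sqrt{\log\log n}$.

**Lemma 1 (Posterior expansion).** *Suppose Assumptions 1–2 hold. Uniformly over $m\in\mathcal M_n$ and $\lambda\ge1$ with $s_n(\lambda)=O(\tau_n)$, the variable*
$$
A_m=\int\xi_m^2(1+e^{-\xi_m})^2\,d\bar\pi_\lambda
$$
*satisfies $\mathbb EA_m\le Cs_n(\lambda)^2$ for large $n$. If $A_m\le1/4$, then for all measurable $f:\Theta\to[0,1]$,*
$$
\Big\|\frac{d\pi_{\omega,m}}{d\bar\pi_\lambda}-1\Big\|_{L^2(\bar\pi_\lambda)}\le2A_m^{1/2},\qquad
\big|\pi_{\omega,m}f-\bar\pi_\lambda f+\operatorname{Cov}_{\bar\pi_\lambda}(f,\xi_m)\big|\le2A_m .
$$

**Lemma 2 (Selected rate).** *Under Assumptions 1–2, there are deterministic $\lambda_n(z)$, $z\in[1,2]$, with $s_n\{\lambda_n(z)\}\asymp\tau_n$, such that the exact version satisfies $\mathbb P\{n\widehat\omega=\lambda_n(\zeta)\}\to1$.*

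**Lemma 3 (Expansion of the center).** *Under Assumptions 1–2, let $\lambda=n\omega\ge1$ be deterministic with $s_n(\lambda)\asymp\tau_n$. For $m=\mathbf 1$ and for $m=M$,*
$$
T(\omega,m)-g^\dagger=H_\lambda\Big\{\omega\sum_im_iI_\lambda(Y_i)+O_{\mathbb P}(\tau_n^{3/2})\Big\},
$$
*where*
$$
H_\lambda=\frac{h(\lambda)h(2\lambda)}{\{h(\lambda)-h(2\lambda)\}(y_U-y_L)}\asymp h(\lambda).
$$

### 4.3 Coverage

**Theorem 1 (Rate-free calibration).** *Consider either the exact version, or Algorithm 1 with $S\ge(\log n)^2$ and $B\to\infty$.*

*(i) Under Assumptions 1–3, there are deterministic $\sigma_n(z)\asymp h\{\lambda_n(z)\}\tau_n$ such that*
$$
\frac{\widehat T-g^\dagger}{\sigma_n(\zeta)}\rightsquigarrow N(0,1),\qquad
\frac{T(\widehat\omega,M)-\widehat T}{\sigma_n(\zeta)}\rightsquigarrow N(0,1).
$$
*The second convergence holds conditionally on everything except $M$, in probability. Moreover, $\widehat w/\sigma_n(\zeta)\to\Phi^{-1}(1-\alpha/2)$ in probability, and*
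$$
\mathbb P(g^\dagger\in\widehat C)\longrightarrow1-\alpha .
$$

*(ii) Under Assumptions 1–2 alone, if $c_{\rm sg}>0$, then $\liminf_n\mathbb P(g^\dagger\in\widehat C)\ge1-\alpha$.*

If $h(\lambda)=\lambda^{-a}$ and $\psi(u)=Cu^b$, solving $s_n(\lambda)\asymp\tau_n$ shows that the length in part (i) has order
$$
n^{-r}(\log n)^{r-1/2},\qquad r=\frac a{2-2b}. \tag{4}
$$
In the four examples tabulated below, $n^{-r}$ is the usual rate of the empirical risk minimizer. When $r<1/2$, the interval is therefore of smaller order than that rate. This is possible because Assumption 1 says more than a margin inequality. When $r>1/2$, the interval is longer by a logarithmic factor.

## 5 Examples

In this section $\Theta\subset\mathbb R^d$ is compact, $R$ is continuous, and $\theta^\dagger$ is its unique minimizer. The prior has a bounded density that is positive and Hölder continuous at $\theta^\dagger$, relative to $\Theta$.

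**Proposition 2 (Sufficient conditions for local scaling).** *Assumption 1 holds, with $h(\lambda)=\lambda^{-a}$ for some $a>0$, in each of the following cases.*

*(a) The point $\theta^\dagger$ is interior. Near it, $R$ is $C^3$ with nonsingular Hessian $J=\nabla^2R(\theta^\dagger)$, and $g$ is $C^2$ with $\dot g=\nabla g(\theta^\dagger)\ne0$.*

*(b) The set $\Theta$ is an interval and $g(\theta)=\theta$. On each side of $\theta^\dagger$ present in $\Theta$, $\Delta(\theta^\dagger\pm t)=d_\pm t^{\kappa_\pm}\{1+O(t^\varepsilon)\}$ with $d_\pm>0$ and $\kappa_\pm\ge1$.*

*(c) The set $\Theta$ is convex with nonempty interior, $R$ is convex with a subanalytic (for example, semialgebraic) graph, and $g$ is linear and nonzero.*

Case (c) places no condition on the curvature or on the position of the minimizer. Put $\kappa=2$ in case (a), and let $\kappa$ be the largest exponent present in case (b). In both, $a=1/\kappa$.

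We say that the loss satisfies **condition (L)** if:

- $|\ell(\theta;y)-\ell(\theta^\dagger;y)|\le L(y)\|\theta-\theta^\dagger\|$, where $L(Y)$ has an exponential moment;
- $e(\theta;Y)=\dot\ell(Y)^\top(\theta-\theta^\dagger)+o(\|\theta-\theta^\dagger\|)$ in $L^2(P)$, where $\dot\ell(Y)$ has mean zero and nonsingular covariance.

In **linear classification**, $Y=(X,U,Z)$ and $\ell=\mathbb I\{Z\ne\operatorname{sign}(X-\theta^\top U)\}$. We take $U$ bounded with $\mathbb EUU^\top$ nonsingular. The conditional density $f(x\mid u)$ of $X$ is bounded, positive and continuous in $x$.

**Corollary 1.** *Theorem 1(i) and the length formula (4) hold in each row below.*

| Problem | Includes | $r$ |
|---|---|---|
| Case (a) with (L) | Least squares, quantile regression, hinge loss | $1/2$ |
| Case (b) with (L), $\kappa\ge2$ | Boundary mean; quantile at a jump or zero of the density | $1/(2\kappa-2)$ |
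| Threshold problem | All $\gamma_\pm\ge0$ | $1/(1+2\max\gamma_\pm)$ |
| Linear classification in case (a) | Maximum score | $1/3$ |

*In the first row,*
$$
\sqrt n(\widehat T-g^\dagger)=-\dot g^\top J^{-1}n^{-1/2}\sum_i\dot\ell(Y_i)+o_{\mathbb P}(1),
$$
*so $\widehat C$ agrees to first order with the sandwich interval. In case (c) with (L), Theorem 1(ii) holds.*

## 6 Conclusion

Reweighting one posterior across resamples and learning rates gives asymptotically exact intervals in problems where the bootstrap fails for the minimizer, and in problems where no learning rate calibrates a quantile interval.

The guarantees are for a fixed $P$. They are not claimed uniformly over sequences that drift between regimes. The remainder bounds decay only logarithmically, the Monte Carlo result assumes independent draws, and we have not studied finite-sample performance. When $g^\dagger$ can be estimated faster than a nuisance parameter, Assumption 3 may fail, and we then prove only conservative coverage. Exactness in that case, and for general nonconvex singular risks, remains open.

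## Appendix A. Proofs for Section 4

Constants $c,C$ may depend on the problem and the fixed tuning constants, but not on $n$, $\lambda$ or $m$. We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1): for $N$ i.i.d. observations and a VC class with envelope $\mathsf F$,
$$
\mathbb E\sup_f|(\mathbb P_N-P)f|\le C\|\mathsf F\|_{L^2(P)}/\sqrt N. \tag{A.0}
$$

### A.1 Preliminary bounds

Write $s=s_n(\lambda)$, with $\lambda\ge1$. The two monotonicity properties of $\psi$ give
$$
\sqrt2\le\frac{s_n(2\lambda)}{s}\le2,\qquad
\psi(\Delta)^2\le\psi(1/\lambda)^2(1+\lambda\Delta),\qquad
\frac1n\le\omega\le Cs^2,\qquad\lambda\ge c\sqrt n\,s. \tag{A.1}
$$
The bound on $\mathcal Z(\lambda/2)/\mathcal Z(\lambda)$ gives, for every $j$,
$$
\frac{d\bar\pi_{2\lambda}}{d\bar\pi_\lambda}\le C,\qquad\int(1+\lambda\Delta)^je^{\lambda\Delta/4}\,d\bar\pi_\lambda\le C_j. \tag{A.2}
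$$

Let $s=O(\tau_n)$ and $m\in\mathcal M_n$. Then $\omega=O(1/\log n)$, so $\omega\max m_i\to0$. Assumption 2 yields $\mathbb E\exp\{xe(\theta;Y)\}\le\exp\{2x^2\psi(\Delta)^2\}$ for $|x|c_0\le1/2$. By independence, for $|u|\le8$ and large $n$,
$$
\mathbb Ee^{u\xi_m}\le e^{Cs^2(1+\lambda\Delta)},\qquad
\mathbb E\xi_m^4\le C\omega^4\{n\psi(\Delta)^2+n^2\psi(\Delta)^4\}\le Cs^4(1+\lambda\Delta)^2. \tag{A.3}
$$

Finally, $\mathbf 1\in\mathcal M_n$ for large $n$, and $\mathbb P(M\in\mathcal M_n)\to1$. The latter follows from $n^{-1}\sum M_i^4\to15$ in probability and $\mathbb P(\max M_i\ge k)\le n/k!$.

### A.2 Proof of Lemma 1

By Cauchy–Schwarz and (A.3), the integrand of $A_m$ has expectation at most $Cs^2(1+\lambda\Delta)e^{Cs^2(1+\lambda\Delta)}$. Since $s\to0$, (A.2) gives $\mathbb EA_m\le Cs^2$.

Drop the subscripts. Because $\sum m_i=n$, the density of $\pi_{\omega,m}$ with respect to $\bar\pi$ is $e^{-\xi}/N$, where $N=\bar\pi e^{-\xi}$. The inequality $|e^{-\xi}-1|\le|\xi|(1+e^{-\xi})$ gives $\|e^{-\xi}-1\|_2\le A^{1/2}$. Thus $|N-1|\le A^{1/2}\le1/2$, and the first bound follows.

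Put $\chi=e^{-\xi}-1+\xi$. Then $\chi\ge0$, $\bar\pi\chi\le A$, and
$$
\pi_{\omega,m}f-\bar\pi f+\operatorname{Cov}(f,\xi)=\operatorname{Cov}(f,\chi)+(N^{-1}-1)\operatorname{Cov}(f,e^{-\xi}).
$$
Each term on the right is at most $A$ in absolute value. ∎

### A.3 Proof of Lemma 2

Let $s_k=s_n(2^k)$, and define
$$
b_k=\frac{4^k}n\{v(2^k)+2^{-k}\},\qquad k_n(z)=\min\{k\ge0:b_k\ge z\tau_n^2\},\qquad\lambda_n(z)=2^{k_n(z)}.
$$
By Assumption 2 and (A.1)–(A.2), $b_k\le Cs_k^2$ for all $k$, and $b_k\ge cs_k^2$ for large $k$. The upper bound gives $s_{k_n(z)}\ge c\tau_n$, so $k_n(z)\to\infty$. The lower bound at the preceding index then gives $s_{k_n(z)}\le C\tau_n$. With $k^*=k_n(2)$, we obtain
$$
s_k\le C\tau_n2^{-(k^*-k)/2}\qquad(k\le k^*). \tag{A.4}
$$

Fix $k\le k^*$ and $\lambda=2^k$. Write $e_i=e(\cdot;Y_i)$, $\xi=\xi_{\mathbf 1}$ and $\varrho=d\pi_\omega/d\bar\pi_\lambda$. Then $t_n(\omega)^2=\iint D\,d\pi_\omega\,d\pi_\omega$, where
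$$
D(\theta,\theta')=\frac{\omega^2}2\sum_i\{e_i(\theta)-e_i(\theta')\}^2-\frac{\{\xi(\theta)-\xi(\theta')\}^2}{2n}\ge0.
$$
Let $\bar D$ be the expectation of the first term, so that $\iint\bar D\,d\bar\pi_\lambda\,d\bar\pi_\lambda=b_k-\omega$. In the norm of $L^2(\bar\pi_\lambda\otimes\bar\pi_\lambda)$, the preliminary bounds give
$$
\|\bar D\|\le Cs_k^2,\qquad
\mathbb E\|D-\bar D\|^2\le C\{n\omega^4\psi(1/\lambda)^2+s_k^4/n^2\}\le Cs_k^6 .
$$
On $\{A_{\mathbf 1}\le1/4\}$, Lemma 1 gives
$$
|t_n(\omega)^2+\omega-b_k|\le\|D-\bar D\|\,\|\varrho\otimes\varrho\|+\|\bar D\|\,\|\varrho\otimes\varrho-1\|
\le C\big(\|D-\bar D\|+s_k^2A_{\mathbf 1}^{1/2}\big).
$$
The last expression has mean at most $Cs_k^3$. The excluded event has probability at most $Cs_k^2$.

Sum these bounds using (A.4). With probability tending to one, the errors at all $k\le k^*$ are at most $\tau_n^{5/2}$. On this event the stopping index is $k_n(\zeta)$, unless $|b_k-\zeta\tau_n^2|\le\tau_n^{5/2}$ for some $k\le k^*$. By (A.4), only boundedly many $k\le k^*$ have $b_k\ge\tau_n^2/2$. Each excludes a set of $\zeta$ of measure $O(\tau_n^{1/2})$. ∎

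### A.4 Proof of Lemma 3

Condition on $m\in\mathcal M_n$. All bounds below are uniform in $m$. For $j=1,2$, put $h_j=h(j\lambda)$ and
$$
\Xi_j(y)=\operatorname{Cov}_{\bar\pi_{j\lambda}}\big(\mathbb I\{g\le g^\dagger+h_jy\},\ j\xi_m\big).
$$
By (A.1), $1/\log\lambda=O(\tau_n^2)$. Apply Assumption 1 and Lemma 1 at $j\lambda$, where the noise is $j\xi_m$. This gives
$$
\sup_y\big|F_{j\omega,m}(g^\dagger+h_jy)-G(y)+\Xi_j(y)\big|=O_{\mathbb P}(\tau_n^2). \tag{A.5}
$$
Since $\|\xi_m\|_{L^2(\bar\pi_{j\lambda})}=O_{\mathbb P}(\tau_n)$, Cauchy–Schwarz gives $\sup|\Xi_j|=O_{\mathbb P}(\tau_n)$ and, uniformly in $y,y'$,
$$
|\Xi_j(y)-\Xi_j(y')|\le O_{\mathbb P}(\tau_n)\{|G(y)-G(y')|+\tau_n^2\}^{1/2}.
$$

Let $\widehat y_{jL}=\{q_L(j\omega,m)-g^\dagger\}/h_j$ and $u_{jL}=\Xi_j(y_L)/G'(y_L)$. As $G'(y_L)>0$, (A.5) first gives $\widehat y_{jL}=y_L+O_{\mathbb P}(\tau_n)$. Uniformly on any $O(\tau_n)$-neighborhood of $y_L$, it then gives
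$$
F_{j\omega,m}(g^\dagger+h_jy)=\beta_L+G'(y_L)(y-y_L-u_{jL})+O_{\mathbb P}(\tau_n^{3/2}).
$$
Hence $\widehat y_{jL}=y_L+u_{jL}+O_{\mathbb P}(\tau_n^{3/2})$. The same holds with $U$ in place of $L$.

The denominator of (1) is therefore $(h_1-h_2)(y_U-y_L)\{1+O_{\mathbb P}(\tau_n)\}$. Formula (1) is translation equivariant, so
$$
T-g^\dagger=H_\lambda\{1+O_{\mathbb P}(\tau_n)\}\,(\widehat y_{2L}\widehat y_{1U}-\widehat y_{1L}\widehat y_{2U}).
$$
In the last factor the constant terms cancel, which is the removal of the bias. What remains is
$$
(y_Uu_{2L}-y_Lu_{2U})-(y_Uu_{1L}-y_Lu_{1U})+O_{\mathbb P}(\tau_n^{3/2}).
$$
By definition, $y_Uu_{jL}-y_Lu_{jU}=j\omega\sum_im_iK_{j\lambda}(Y_i)$. ∎

### A.5 Proof of Theorem 1

*Exact version.* By Lemma 2, we may fix $z$ and use the deterministic rate $\lambda=\lambda_n(z)$. Integration over $z$ then uses dominated convergence in (i) and Fatou's lemma in (ii).

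We have $\mathbb EI_\lambda=0$ and $|I_\lambda|\le C\int|e|\,d\bar\pi_\lambda$. By Jensen's inequality and (A.1)–(A.2), $\mathbb E|I_\lambda|^k\le C\psi(1/\lambda)^2$ for $k=2,4$. Put
$$
\nu_n^2=n\omega^2\operatorname{Var}I_\lambda\le C\tau_n^2,\qquad\sigma_n(z)=H_\lambda\nu_n .
$$

Suppose first that $\nu_n/\tau_n^{3/2}\to\infty$, and let $X_{ni}=\omega I_\lambda(Y_i)/\nu_n$. Then
$$
\sum_i\mathbb EX_{ni}^2=1,\qquad\sum_i\mathbb EX_{ni}^4\le\frac{C\omega^2\tau_n^2}{\nu_n^4}\le\frac{C\tau_n^6}{\nu_n^4}\to0 .
$$
Lyapunov's theorem gives $\sum X_{ni}\rightsquigarrow N(0,1)$. The same bounds give $\sum(X_{ni}-\bar X_n)^2\to1$ and $\max|X_{ni}|\to0$ in probability.

Given the data, $\sum(M_i-1)X_{ni}$ is a sum of $n$ independent draws from the values $X_{ni}-\bar X_n$. By Lindeberg's theorem it is conditionally asymptotically standard normal. The remainders in Lemma 3 are $o_{\mathbb P}(\nu_n)$ under the joint law. By Markov's inequality they are also conditionally negligible, in probability.

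This proves both normal limits and the convergence of the bootstrap quantile. Without the safeguard, coverage thus tends to $1-\alpha$. Under Assumption 3, $\nu_n\asymp\tau_n$. Since $W(\omega,\mathbf 1)/h(\lambda)\to y_U-y_L$ in probability, the safeguard is then $o_{\mathbb P}(\sigma_n)$. This proves (i).

For (ii), every subsequence has a further subsequence on which $\nu_n/\tau_n^{3/2}$ either diverges or is bounded. In the first case the argument above applies, and the safeguard can only increase coverage. In the second, Lemma 3 gives $\widehat T-g^\dagger=O_{\mathbb P}\{h(\lambda)\tau_n^{3/2}\}$. This is of smaller order than the safeguard, so coverage tends to one.

*Monte Carlo version.* Imagine that samples are drawn at all grid points. It suffices to show that Lemma 2 and (A.5) remain true.

The estimate of (3) is a $U$-statistic with kernel $D$. On $\{A_{\mathbf 1}\le1/4\}$, its conditional variance is at most
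$$
\frac CS\iint D^2e^{-\xi(\theta)-\xi(\theta')}\,d\bar\pi_\lambda\,d\bar\pi_\lambda .
$$
Since $0\le D\le\omega^2\sum_i\{e_i(\theta)^2+e_i(\theta')^2\}$, Rosenthal's inequality gives
$$
\mathbb ED^4\le Cs_k^8\{1+\lambda\Delta(\theta)+\lambda\Delta(\theta')\}^4 .
$$
By Hölder's inequality and (A.2)–(A.3), the variance bound has mean at most $Cs_k^4/S$. The additional errors sum over $k\le k^*$ to $O_{\mathbb P}(\tau_n^2/\sqrt S)=o_{\mathbb P}(\tau_n^{5/2})$. Lemma 2 is therefore unchanged.

Next let $w=d\pi_{j\omega,m}/d\pi_\omega$. With probability tending to one, the normalizers $N$ of Section A.2 lie in $[1/2,3/2]$. Then (A.2)–(A.3) give
$$
\int w^2\,d\pi_\omega\le C\int e^{-2j\xi_m+\xi_{\mathbf 1}}\,d\bar\pi_\lambda=O_{\mathbb P}(1).
$$
Apply (A.0), conditionally, to the class $\{w\,\mathbb I(g\le x):x\le\infty\}$. The reweighted distribution function has uniform error $O_{\mathbb P}(S^{-1/2})=O_{\mathbb P}(\tau_n^2)$, so (A.5) holds for it.

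Finally, the $B$ replicates are conditionally i.i.d. given the data and the draws. Their empirical quantile has the required limit as $B\to\infty$. ∎

## Appendix B. Proofs for Sections 2 and 5

### B.1 Proof of Proposition 1

Take $\theta^\dagger=0$ and, by symmetry, $\gamma_+>\gamma_-$. With $\kappa_\pm=1+\gamma_\pm$, we have $\Delta(\pm t)\asymp t^{\kappa_\pm}$. Put
$$
\delta_\pm=n^{-1/(2\kappa_\pm-1)},\qquad\mu_\pm=\delta_\pm^{\kappa_\pm}=\sqrt{\delta_\pm/n}.
$$
Then $\mu_-=o(\mu_+)$.

Let $\bar e=n^{-1}\sum_ie(\cdot;Y_i)$. By (A.0),
$$
\mathbb E\sup_{0\le t\le2^j\delta_\pm}|\bar e(\pm t)|\le C2^{j/2}\mu_\pm .
$$
Summing over $j\ge0$ with weights $2^{-3j/4}$ shows that $|\bar e(\pm t)|\le O_{\mathbb P}(\mu_\pm)(1+t/\delta_\pm)^{3/4}$, uniformly in $t$. Since $\kappa_\pm\ge1$, Young's inequality gives
$$
|\bar e(\pm t)|\le\Delta(\pm t)/2+O_{\mathbb P}(\mu_\pm).
$$
Let $N_\pm(\lambda)$ be the integral of $e^{-\lambda(\Delta+\bar e)}$ against $\Pi$ over each half-line. Uniformly in $\lambda\ge1$,
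$$
N_-\le C\lambda^{-1/\kappa_-}e^{\lambda O_{\mathbb P}(\mu_-)},\qquad N_+\ge c\lambda^{-1/\kappa_+}e^{-\lambda O_{\mathbb P}(\mu_+)}.
$$
For any $l_n\to\infty$, it follows that $N_-/N_+\to0$ in probability, uniformly over $l_n\le\lambda\le1/\mu_+$.

For larger $\lambda$, note that $n\delta_+\to\infty$. The central limit theorem for changing classes (van der Vaart and Wellner, 1996, Theorem 2.11.22) shows that $x\mapsto(\Delta+\bar e)(\delta_+x)/\mu_+$ converges weakly on $[0,1]$, in the uniform norm. The limit is a nondegenerate Brownian motion plus $cx^{\kappa_+}$, which is almost surely negative on some interval.

Hence, with limiting probability arbitrarily close to one for small $\eta>0$, we have $\Delta+\bar e<-\eta\mu_+$ on a subset of $[0,\delta_+]$ of length at least $\eta\delta_+$. On this event $N_+\ge c\eta\delta_+e^{\lambda\eta\mu_+}$. Because $\mu_-=o(\mu_+)$, outside a further event of vanishing probability,
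$$
\sup_{\lambda\ge1/\mu_+}\frac{N_-}{N_+}\le\frac C\eta\,\delta_+^{\kappa_+/\kappa_--1}\to0 .
$$

Thus $\sup_{n\omega\ge l_n}F_{\omega,\mathbf 1}(0)\to0$ in probability. With probability tending to one, none of the corresponding intervals contains $0$.

If $n\omega$ is bounded, the posterior density is bounded, so $C_\omega$ cannot shrink. Shrinking length therefore forces $n\widetilde\omega\to\infty$ in probability. Choose $l_n\to\infty$ with $\mathbb P(n\widetilde\omega\ge l_n)\to1$. ∎

### B.2 Proof of Proposition 2

Let $E_u=\{\theta-\theta^\dagger:\Delta(\theta)\le u\}$. We first find invertible matrices $\Lambda_u$, a bounded set $E$ of positive volume, a vector $w\ne0$, and $a,\rho,\varepsilon>0$ such that, as $u\downarrow0$,
$$
\begin{gathered}
\operatorname{vol}(\Lambda_u^{-1}E_u\,\triangle\,E)+\|\Lambda_u\|=O(u^\varepsilon),\qquad|\det\Lambda_u|=cu^\rho\{1+O(u^\varepsilon)\},\\
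g(\theta^\dagger+\Lambda_ux)-g^\dagger=u^a\{w^\top x+O(u^\varepsilon)\}\quad\text{uniformly on }E .
\end{gathered} \tag{B.1}
$$

In (a) and (b), take $\Lambda_u=u^{1/\kappa}I$ and $E=\{Q\le1\}$. In (a), $Q(x)=x^\top Jx/2$. In (b), $Q(x)=d_\pm|x|^\kappa$, except that $Q=\infty$ on a side that is absent or has a smaller exponent. The assumed expansions give (B.1).

In (c), we use three facts about globally subanalytic sets (van den Dries and Miller, 1996). They are closed under first-order definitions. Definable families admit definable selections. A definable function of $u\downarrow0$ is either eventually zero or of the form $cu^p\{1+O(u^\varepsilon)\}$.

Select the columns of $\Lambda_u$ definably from $E_u$ so as to maximize $|\det\Lambda_u|$. The convex body $\Lambda_u^{-1}E_u$ contains the standard simplex and, by Cramer's rule, lies in $[-1,1]^d$. Uniqueness of the minimizer gives $\Lambda_u\to0$. The third fact then gives the assertions about $\|\Lambda_u\|$, $\det\Lambda_u$ and $g$.

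The support functions of $\Lambda_u^{-1}E_u$ are definable, bounded and equi-Lipschitz on the sphere. They therefore converge uniformly to the support function of a convex body $E$. The uniform distance is definable, so it is $O(u^\varepsilon)$. For convex bodies in a fixed cube, the volume of the symmetric difference is at most a constant times this distance. This proves (B.1).

Let $G_0$ be the distribution function of $w^\top x$ for $x$ uniform on $E$. It is Lipschitz. After decreasing $\varepsilon$, (B.1) and the conditions on the prior give
$$
\Pi\{\Delta\le u,\ g-g^\dagger\le u^ay\}=c'u^\rho G_0(y)+O(u^{\rho+\varepsilon}),
$$
uniformly in $y$ and $u>0$. The bound is trivial for $u$ away from zero. Using $e^{-\lambda\Delta}=\int_0^\infty e^{-t}\,\mathbb I\{\Delta\le t/\lambda\}\,dt$, we obtain
$$
\mathcal Z(\lambda)\bar F_\lambda(g^\dagger+\lambda^{-a}y)=c'\lambda^{-\rho}\Big\{\int_0^\infty e^{-t}t^\rho G_0(t^{-a}y)\,dt+O(\lambda^{-\varepsilon})\Big\}.
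$$
Letting $y\to\infty$ gives the condition on $\mathcal Z$. Dividing gives the approximation in Assumption 1, with a continuous $G$ that does not depend on the prior.

It remains to check the density. In (a) and (b), $\|\theta-\theta^\dagger\|^\kappa\le C\Delta(\theta)$. By dominated convergence, $(\theta-\theta^\dagger)/h(\lambda)$ under $\bar\pi_\lambda$ converges in total variation, with bounded moments, to a vector $V$ with density proportional to $e^{-Q}$. Thus $G$ is normal in (a), and has density proportional to $e^{-Q}$ in (b). Both are positive and locally Lipschitz inside the support.

In (c), take the uniform prior. Each $\bar F_\lambda$ then describes a log-concave law by Prékopa's theorem, and hence so does $G$. A nonatomic log-concave law has a positive, locally Lipschitz density inside its support. ∎

### B.3 Proof of Corollary 1

For each row we verify the moment bound with $\psi(u)=Cu^b$, $b\le1/2$, and show that
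$$
\lambda^{2b}\operatorname{Var}K_\lambda\ \text{ converges to a positive limit.} \tag{B.2}
$$
This suffices. Cauchy–Schwarz gives $v(\lambda)\ge c\operatorname{Var}K_\lambda$, and
$$
\operatorname{sd}(I_\lambda)\ge2\operatorname{sd}(K_{2\lambda})-\operatorname{sd}(K_\lambda)\ge\{\sqrt2-1+o(1)\}\operatorname{sd}(K_\lambda).
$$
Write $h=h(\lambda)$, take $V$ from Section B.2, and put $\Gamma=\operatorname{Cov}\{\varphi(\dot g^\top V),V\}$, with $\dot g=1$ in case (b).

*Rows 1 and 2.* Condition (L) and $\|\theta-\theta^\dagger\|^\kappa\le C\Delta$ give the moment bound with $b=1/\kappa$. They also give
$$
K_\lambda(Y)/h\to\dot\ell(Y)^\top\Gamma\quad\text{in }L^2(P).
$$
So (B.2) holds if $\Gamma\ne0$.

In row 1, Gaussian integration by parts gives $\Gamma=-(y_U-y_L)J^{-1}\dot g\ne0$. Also $H_\lambda=h/\{(\sqrt2-1)(y_U-y_L)\}$. It follows that $\lambda H_\lambda I_\lambda\to-\dot g^\top J^{-1}\dot\ell$ in $L^2(P)$. Since $h\tau_n\asymp n^{-1/2}$, Lemma 3 gives the stated linear expansion.

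In row 2, let $k(y)=-\operatorname{Cov}(\mathbb I\{V\le y\},V)/G'(y)$, which is positive inside the support. Then $\Gamma=y_Lk(y_U)-y_Uk(y_L)$. This is negative if $y_L\le0\le y_U$.

Otherwise, by reflection, take $0<y_L<y_U$, and suppose that $\Gamma=0$. Then $k(y)=cy$ at both points, for some $c>0$. The function $u(y)=\{k(y)-cy\}G'(y)$ vanishes at $y_L$, $y_U$ and infinity, and $u(0+)\ge0$. For $y>0$,
$$
u'(y)=(\mathbb EV-c-y+c\kappa d_+y^\kappa)\,G'(y).
$$
The factor in parentheses is strictly convex. By Rolle's theorem it has two zeros to the right of $y_L$, so it is positive on $(0,y_L]$. Hence $u(0+)<u(y_L)=0$, a contradiction.

*Rows 3 and 4.* The threshold problem is case (b) with $\kappa_\pm=1+\gamma_\pm$; set $U=1$ there. In both rows, almost surely,
$$
\ell(\theta;Y)-\ell(\theta^\dagger;Y)=Z\big(\mathbb I\{X<\theta^\top U\}-\mathbb I\{X<\theta^{\dagger\top}U\}\big).
$$
This difference is bounded and has second moment at most $C\|\theta-\theta^\dagger\|$. The moment bound therefore holds with $b=1/(2\kappa)$. Moreover,
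$$
K_\lambda=Z\,c_\lambda\Big(\frac{X-\theta^{\dagger\top}U}h,U\Big)+O(1/\lambda),
$$
where the last term is nonrandom and
$$
c_\lambda(x,u)=\operatorname{Cov}_{\bar\pi_\lambda}\big[\varphi\{(g-g^\dagger)/h\},\ \mathbb I\{u^\top(\theta-\theta^\dagger)>hx\}\big].
$$
Markov's inequality gives $|c_\lambda(x,u)|\le C/(1+|x|)$. The pointwise limit is $c_\infty(x,u)=\operatorname{Cov}[\varphi(\dot g^\top V),\mathbb I\{u^\top V>x\}]$. Since $\lambda^{-2}=o(h)$, dominated convergence gives
$$
h^{-1}\operatorname{Var}K_\lambda\to\mathbb E\Big[f(\theta^{\dagger\top}U\mid U)\int c_\infty(x,U)^2\,dx\Big].
$$
In row 3, $c_\infty(\cdot,1)$ is continuous. It is not identically zero, because $\varphi(V)$ is not constant. In row 4,
$$
\int c_\infty(x,U)\,dx=-(y_U-y_L)\,U^\top J^{-1}\dot g,
$$
which is nonzero with positive probability. This proves (B.2).

*Case (c) with (L).* In Section B.2, $\|\Lambda_u\|\asymp u^{a_0}$ for some $a_0>0$, and so $\|\theta-\theta^\dagger\|\le C\Delta^{a_0}$. The moment bound holds with $b=\min(a_0,1/2)$. If $b=1/2$, Assumption 2 follows at once.

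Otherwise, some coordinate of $\theta$ has exponent $a=a_0$ in (B.1). By Proposition 2, its variance under $\bar\pi_\lambda$ is at least $c\lambda^{-2a_0}$. Condition (L) then gives
$$
v(\lambda)^{1/2}\ge c\{\operatorname{tr}\operatorname{Cov}_{\bar\pi_\lambda}(\theta)\}^{1/2}-o(\lambda^{-a_0})\ge c'\lambda^{-a_0}.
$$
So Assumption 2 holds in this case too. ∎
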